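\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\arabic*),ref=\arabic*}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\A}{\mathbb A}
\newcommand{\F}{\mathcal F}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Homeo}{\operatorname{Homeo}}
\newcommand{\Aut}{\operatorname{Aut}}

\title{Recovering Epistemic Logic from the Composition of Public Announcements: Universal Laws, Automorphisms, and Definability over K, K45, and S5}
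\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The public announcement operators $U_\varphi$ form a monoid under composition. Yamada observed that two properties of $\varphi$, success and self-refutation, can be read off from this monoid. We ask which other properties can, and we answer the question for the frame classes K, K45, and S5, with finitely many agents and a countably infinite set of proposition letters. First, the universal sentences true in the monoid are exactly those true in all finite $\mathcal R$-trivial monoids. They depend neither on the frame class nor on the number of agents, and they are not recursively enumerable. Second, the Boolean connectives and ``everybody knows'' are first-order definable from composition alone, and every automorphism of the monoid comes from a continuous relabelling of valuations and agents. Over K, the relabelling of agents may vary with the valuations at the two ends of an arrow; over K45 and S5, it may not. Finally, a relation between announcements is first-order definable from composition if and only if it is arithmetical and invariant under these relabellings. The first-order theory of the monoid distinguishes the three frame classes, determines the number of agents, and is many-one equivalent to true arithmetic.
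\end{abstract}

\section{Introduction}

In dynamic epistemic logic, a formula plays two roles. It describes what agents know or believe, and it can be announced, which changes what they know or believe~\citep{vDHK2007}. In \emph{public announcement logic} (PAL)~\citep{Plaza2007}, announcing $\varphi$ replaces a model $M$ by the submodel $M_{|\varphi}$ of states satisfying $\varphi$. In \emph{believed public announcement logic} (BPAL)~\citep{GG1997,AvDW2018}, the other states are kept, and only the arrows into them are removed.

\citet{Yamada2026} treats the maps $U_\varphi\colon M\mapsto M_{|\varphi}$ as algebraic objects. They form a monoid with identity $U_\top$ and zero $U_\bot$. Two familiar properties of formulas turn out to be equations of this monoid: over K, $\varphi$ is successful iff $U_\varphi^2=U_\varphi$, and self-refuting iff $U_\varphi^2=U_\bot$ \citep[Proposition~21]{Yamada2026}. Most of his other notions appear to need more than composition. Monotonicity refers to the submodel order, strong commutativity refers to conjunction, and finite stabilization and extinction refer to arbitrarily long iterations on models.

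In this paper, we ask \emph{which properties of formulas can be expressed by the composition of their operators alone}. Suppose that we are told which pairs of announcements have the same effect as which single announcements, but not what any announcement says. Can we tell whether one of them implies another, whether one of them is purely factual, or how many agents there are? If composition were conjunction, little could be recovered: we would see the countable atomless Boolean algebra, whatever the frames and the agents were. The question is therefore how much information lies in the difference between $U_\psi\circ U_\varphi$ and $U_{\varphi\land\psi}$.

We work with finitely many agents and a countably infinite set of letters, as Yamada does, and with K, K45, and S5, which are those of his frame classes that are closed under submodels. The results concern PAL. Over K they apply to BPAL as well, since the two monoids are then isomorphic.

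The answer depends on the quantifiers allowed. Theorem~\ref{thm:universal} shows that universal laws reveal only that announcements are deflationary: they are the universal laws of finite $\mathcal R$-trivial monoids, for all three frame classes and any number of agents. With arbitrary first-order sentences the situation is reversed. Theorem~\ref{thm:boolean} shows that $\varphi\lor\psi$ is valid iff $U_\varphi$ and $U_\psi$ can be cancelled jointly, and this recovers the Boolean connectives. Theorem~\ref{thm:automorphisms} determines all automorphisms of the monoid. Our main result, Theorem~\ref{thm:definability}, states that \emph{a relation between announcements is first-order definable from composition iff it is arithmetical and invariant under these automorphisms}. Both conditions are plainly necessary, so composition expresses as much as it possibly could.

For example, over K, each of monotonicity, strong commutativity, finite stabilization, common unknowability, and being a true lie is expressed by one first-order formula about composition (Corollary~\ref{cor:examples}). The property of concerning only one agent is expressible over K45 and S5, but not over K when there are at least two agents. The first-order theory of the monoid determines which of the three frame classes is in use and how many agents there are, and it has the complexity of true arithmetic (Corollary~\ref{cor:theory}).

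Among earlier works, the closest is \citet{Yamada2026}. Over K, our Lemma~\ref{lem:monotone} follows from his Theorem~19 and Corollary~20, and we adopt his use of a fresh letter to select a submodel. The sequel \citet{Yamada2027} develops the theory of stabilization further. Success and self-refutation are analyzed by \citet{HI2010}. \Citet{vB2006} asks for the schematic laws of announcements, which are studied by \citet{HHI2012}. Algebraic semantics for epistemic updates are given by \citet{BCS2007} and \citet{KP2013}, and undecidability results for first-order theories of free modal algebras go back to \citet{Rybakov1985}. In these works the logical operations belong to the signature, whereas we have to recover them. \citet{RY2016} do consider bare systems of update operators, and characterize the static ones by idempotence and commutativity. We know of no earlier determination of the automorphisms or the definable relations of the announcement monoid.

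Questions of this kind have a long history for other structures. \citet{Schreier1937} shows that the automorphisms of a full transformation monoid are inner. The conclusion of Theorem~\ref{thm:definability} is known as the \emph{maximal definability property}; see \citet{Selivanov2018} for a survey of such results by Kudinov, Selivanov, and others. The route to it through the coding of finite sets is also standard; see \citet{KMS2021}. What is specific to announcements is how the connectives, the modalities, and the evaluation of formulas are defined.

Section~\ref{sec:basic} fixes the notation. Section~\ref{sec:algebraic} treats tree models, universal laws, and symmetries. Section~\ref{sec:definable} contains the definability results and the classification of automorphisms, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Basic definitions}\label{sec:basic}

We fix a nonempty finite set $G$ of agents and the set $\mathbf{Prop}=\{p_0,p_1,\ldots\}$ of proposition letters.

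\begin{definition}
\emph{Formulas} are given by $\varphi::=p\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box_i\varphi$, where $p\in\mathbf{Prop}$ and $i\in G$. They are interpreted as usual in \emph{models} $M=(W,\{R_i\}_{i\in G},V)$. We write $R_i(w)$ for the set of $i$-successors of $w$, and $M\models\varphi$ if $\varphi$ is true at all states of $M$. The possibly empty induced submodel on the states satisfying $\varphi$ is denoted by $M_{|\varphi}$, and $U_\varphi(M):=M_{|\varphi}$.
\end{definition}

Submodels are always induced. We put $\Diamond_i\varphi:=\lnot\Box_i\lnot\varphi$ and $\Diamond\varphi:=\bigvee_{i\in G}\Diamond_i\varphi$, so that $\Diamond$ is the dual of ``everybody knows.''

K is the class of all frames, K45 consists of the frames in which $wR_iw'$ implies $R_i(w)=R_i(w')$, and S5 consists of the reflexive K45 frames. Each class is closed under subframes, disjoint unions, and direct products. \emph{Throughout, $\F$ is one of these three classes, and models, validity, and satisfiability are relative to $\F$.}

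We have $U_\varphi=U_\psi$ iff $\varphi$ and $\psi$ are equivalent. We also have $U_\psi\circ U_\varphi=U_{\varphi\land[!\varphi]\psi}$, where the announcement modality can be eliminated effectively and without new letters \citep[Lemmas~9 and~10]{Yamada2026}. We may therefore identify operators with equivalence classes of formulas.

\begin{definition}[Announcement monoid]
The \emph{announcement monoid} $\A=\A(\F,G)$ is the set of formulas modulo equivalence, with the product ``first $x$, then $y$'' given by
\[
M,w\models xy\iff M,w\models x\text{ and }M_{|x},w\models y.
\]
Thus $U_{xy}=U_y\circ U_x$. We write $x\leq y$ if $x\to y$ is valid. An element is \emph{over} $P\subseteq\mathbf{Prop}$ if it has a representative whose letters lie in $P$.
\end{definition}

Products bind more tightly than $\land$ and $\lor$. By the definition,
\begin{equation}\label{eq:after}
xy=xz\iff M_{|x}\models y\leftrightarrow z\text{ for every model }M.
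\end{equation}
Over K, the BPAL operators form the same monoid, by the two lemmas just cited and the fact that $\Box_i\varphi$ is valid over K only if $\varphi$ is.

\begin{definition}
A relation $Q\subseteq\A^k$ is \emph{definable} if it is defined by a first-order formula without parameters whose only nonlogical symbol is the product. A function is definable if its graph is. The relation $Q$ is \emph{arithmetical} if the set of tuples of G\"odel numbers of formulas representing members of $Q$ is first-order definable in $(\mathbb N,+,\times)$.
\end{definition}

\begin{definition}
Let $X=2^{\mathbf{Prop}}$ be the Cantor space of valuations, and let $\val(w)\in X$ be the valuation at a state $w$. Let $B\subseteq\A$ be the set of elements that have a propositional representative. We identify $B$ with the Boolean algebra of clopen subsets of $X$.
\end{definition}

\begin{definition}
A map $g\colon N\to M$ between models is a \emph{homomorphism} if $\val(g(s))=\val(s)$ and $g[R_i(s)]\subseteq R_i(g(s))$ for all $s$ and $i$. It is a \emph{$P$-morphism} if $s$ and $g(s)$ agree on the letters in $P$ and $g[R_i(s)]=R_i(g(s))$ for all $s$ and $i$.
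\end{definition}

A $P$-morphism is a bounded morphism for the letters in $P$, so it preserves truth and falsity of all elements over $P$. For a frame $F\in\F$ whose relations are all serial, let $M\times F$ be the model on the direct product of the frames, with the valuation taken from the first coordinate. The projection onto $M$ is a $\mathbf{Prop}$-morphism. When $F$ has two states and universal relations, we call $M\times F$ the \emph{double} of $M$. It consists of two copies of $M$, with every arrow present both within and between the copies.

\begin{definition}[Tree models]
Take a finite rooted tree in which every non-root node is designated an \emph{$i$-child} of its parent for one $i\in G$. Over K45 and S5, require that no $i$-child has an $i$-child. Let $C_i(s)$ be the set of $i$-children of $s$. Let $s^i$ be the parent of $s$ if $s$ is an $i$-child and $\F\neq\mathrm K$, and let $s^i=s$ otherwise. A \emph{tree model} consists of the nodes of such a tree, an arbitrary valuation, and the relations
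\[
R_i(s)=\begin{cases}C_i(s^i)&\text{over K and K45},\\ \{s^i\}\cup C_i(s^i)&\text{over S5}.\end{cases}
\]
A finite set $P$ of letters \emph{separates} the model if distinct states differ on $P$. In that case, the \emph{label} $\lambda_s\in B$ is the conjunction of the literals over $P$ that are true at $s$.
\end{definition}

Over K45 and S5, $t\in R_i(s)$ implies $t^i=s^i$. Hence tree models are based on frames in $\F$.

\section{Algebraic properties}\label{sec:algebraic}

This section shows that an announcement can force a model to behave like a given tree model (Section~\ref{subsec:trees}), determines the universal laws of $\A$ (Section~\ref{subsec:universal}), and constructs a group of automorphisms (Section~\ref{subsec:symmetries}).

\subsection{Tree models}\label{subsec:trees}

The first lemma is the usual tableau construction \citep[cf.][]{HM1992}. We include the proof because the shape of the models matters later.

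\begin{lemma}\label{lem:tree}
Every satisfiable formula is true at the root of a tree model.
\end{lemma}
\begin{proof}
Let $M,w\models\varphi$, where $\varphi$ has modal depth $n$. We build a tree together with a map $g$ into $M$ that sends the root to $w$. For each node $s$ of depth less than $n$, and each subformula $\Box_i\psi$ of $\varphi$ that is false at $g(s)$ and has $s^i=s$, give $s$ an $i$-child. Map this child to an $i$-successor of $g(s)$ that falsifies $\psi$. Copy the valuations along $g$.

We always have $R_i(g(s))=R_i(g(s^i))$, so $g$ is a homomorphism. We claim that a node $s$ of depth $k$ agrees with $g(s)$ on all subformulas of modal depth at most $n-k$. Only the case $\Box_i\psi$ of the induction needs comment. All successors of $s$ have depth at most $k+1$, so they agree with their images on $\psi$. Hence truth of $\Box_i\psi$ passes from $g(s)$ to $s$. If $\Box_i\psi$ is false at $g(s)$, it is false at $g(s^i)$, so some node in $C_i(s^i)\subseteq R_i(s)$ falsifies $\psi$.
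\end{proof}

The size of this tree is computably bounded, so equality in $\A$ is decidable. By changing the values of unused letters, we can moreover arrange that the tree model is separated by some $P$ containing any prescribed finite set of letters.

The next lemma uses the idea behind the semijoin reduction of tree queries in database theory~\citep{BC1981}.

\begin{lemma}[Announcing a tree model]\label{lem:announce}
Let $N$ be a tree model separated by $P$. There is a $\tau\in\A$ over $P$ with the following properties.
\begin{enumerate}
\item $N\models\tau$.
\item For every model $M$, each state $w$ of $M_{|\tau}$ satisfies exactly one label $\lambda_s$, and $w\mapsto s$ is a $P$-morphism from $M_{|\tau}$ to $N$.
\item For all $x,y$ over $P$, we have $\tau x=\tau y$ iff $N\models x\leftrightarrow y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Starting from the leaves, define
\[
\delta_s:=\lambda_s\land\bigwedge_{i\in G}\ \bigwedge_{t\in C_i(s)}\Diamond_i\delta_t.
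\]
Put $\varepsilon_s:=\delta_s$ if $s$ is the root or $\F=\mathrm K$. Otherwise, if $s$ is an $i$-child of $m$, put
\[
\varepsilon_s:=\delta_s\land\bigwedge_{t\in C_i(m)}\Diamond_i\delta_t\quad\text{over K45},\qquad
\varepsilon_s:=\delta_s\land\Diamond_i\varepsilon_m\quad\text{over S5}.
\]
Then $N,s\models\varepsilon_s$. We claim that
\begin{equation}\label{eq:support}
\varepsilon_s\leq\Diamond_i\varepsilon_t\qquad\text{whenever }t\in R_i(s).
\end{equation}
Over K, this is part of the definition. For the other classes, let $w$ be a state of some model that satisfies $\varepsilon_s$, and put $m=s^i$. Over K45, $w$ satisfies $\Diamond_i\delta_u$ for every $u\in C_i(m)$, and hence so does each $i$-successor of $w$. An $i$-successor satisfying $\delta_t$ therefore satisfies $\varepsilon_t$. Over S5, the $i$-class of $w$ contains a state satisfying $\varepsilon_m$. For each $u\in C_i(m)$ it thus contains a state satisfying $\delta_u$, and this state satisfies $\varepsilon_u$. This proves~\eqref{eq:support}.

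Now put
\[
\theta:=\bigvee_s\Bigl(\lambda_s\land\bigwedge_{i\in G}\Box_i\bigvee_{t\in R_i(s)}\lambda_t\Bigr),\qquad
\tau:=\theta\cdot\Bigl(\bigvee_s\varepsilon_s\Bigr).
\]
Both factors are true throughout $N$, which gives (1). Every state of $M_{|\theta}$ has exactly one label, and the resulting map to $N$ preserves arrows. A state with label $\lambda_s$ survives the second announcement iff it satisfies $\varepsilon_s$ in $M_{|\theta}$. By~\eqref{eq:support}, it then has a surviving $i$-successor with label $\lambda_t$ for each $t\in R_i(s)$. This proves (2). Finally, (3) follows from (1), (2), and~\eqref{eq:after}.
\end{proof}

\subsection{Finite submonoids and universal laws}\label{subsec:universal}

For elements of a monoid $H$, write $s\sqsubseteq t$ if $s\in tH$. The monoid is \emph{$\mathcal R$-trivial} if $\sqsubseteq$ is a partial order. It is classical that the finite $\mathcal R$-trivial monoids are, up to isomorphism, the monoids of deflationary maps on finite posets, composed from left to right~\citep{Pin1986}. A \emph{quasi-identity} is a universally quantified implication from finitely many equations to one equation.

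\begin{theorem}[Universal laws]\label{thm:universal}
Over each of K, K45, and S5:
\begin{enumerate}
\item A finite monoid embeds in $\A$ iff it is $\mathcal R$-trivial.
\item A universal sentence in the language of monoids holds in $\A$ iff it holds in every finite $\mathcal R$-trivial monoid.
\item The set of quasi-identities true in $\A$ is not recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Finite quotients.} Let $Z\subseteq\A$ be finite. By Lemma~\ref{lem:tree}, a disjoint union of tree models gives a finite model $M$ in which distinct members of $Z$ have distinct truth sets. The operators act on the submodels of $M$, and this yields a homomorphism from $\A$ onto a finite monoid which is injective on $Z$. In this monoid, $s\sqsubseteq t$ implies that $s$ maps each submodel to a submodel of its image under $t$. Hence the monoid is $\mathcal R$-trivial.

\emph{Embeddings.} Let $H$ be finite and $\mathcal R$-trivial. Fix an agent $i$ and pairwise disjoint nonempty $a_s\in B$ for $s\in H$. We say that a state satisfying $a_s$ has \emph{colour} $s$. Write $\nabla\Phi:=\Box_i\bigvee\Phi\land\bigwedge_{\varphi\in\Phi}\Diamond_i\varphi$. For $s\sqsubseteq t$, define
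\[
\chi_{s,t}:=\begin{cases}
a_s\land\nabla\{\chi_{r,t}:s\sqsubset r\sqsubseteq t\}&\text{over K},\\
a_s\land\nabla\{a_r:r\sqsubseteq t\}&\text{over K45 and S5},
\end{cases}
\]
where the first line is a downward recursion on $s$. This formula is satisfied in the model on $\{r:r\sqsubseteq t\}$ in which $r$ has colour $r$ and all relations are $\sqsubset$ (over K) or universal (otherwise). The formulas $\chi_{s,t}$ are pairwise incompatible, since $s$ is the colour of the current state and $t$ is the greatest colour among that state and its $i$-successors. Also, if a state satisfies $\chi_{s,t}$, then each of its $i$-successors of colour $r$ satisfies $\chi_{r,t}$.

Put $x_1:=\top$ and $x_u:=\bigvee\{\chi_{s,t}:s\sqsubseteq tu\}$ for $u\neq1$. Let $u\neq1$, and suppose that $M,w\models\chi_{s,t}$ with $s\sqsubseteq tu$. The $i$-successors of $w$ that survive $x_u$ are those of colour $r\sqsubseteq tu$. Since $tu\sqsubseteq t$, it follows that $M_{|x_u},w\models\chi_{s,tu}$; over K, this uses downward induction on $s$. Thus, for $v\neq1$, a state satisfies $x_ux_v$ iff it satisfies some $\chi_{s,t}$ with $s\sqsubseteq tu$ and $s\sqsubseteq tuv$. The second condition implies the first, and $uv\neq1$ by $\mathcal R$-triviality. Hence $x_ux_v=x_{uv}$. Finally, $\chi_{u,1}\leq x_v$ iff $u\sqsubseteq v$, so $u\mapsto x_u$ is an embedding.

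\emph{(1) and (2).} The two constructions prove (1). The second shows that a universal sentence true in $\A$ holds in all finite $\mathcal R$-trivial monoids. If a universal sentence fails in $\A$ under some assignment, apply the first construction to the set of values of its terms. The sentence then fails in the finite quotient.

\emph{(3).} \citet{GL1984} prove that no decidable set contains all semigroup quasi-identities that hold in every semigroup and none that fail in some finite cancellation semigroup with zero and without identity. By definition, a semigroup of the latter kind satisfies $st=s\Rightarrow s=0$, so adjoining an identity to it gives an $\mathcal R$-trivial monoid. By (1), the quasi-identities true in $\A$ form such a separating set, which is therefore undecidable. Its complement is recursively enumerable, since products are computable and equality is decidable in $\A$.
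\end{proof}

In particular, the list of algebraic laws in \citet[Table~1]{Yamada2026} cannot be extended to a recursive axiomatization of the conditional equations satisfied by announcements.

\subsection{Symmetries}\label{subsec:symmetries}

Put $T:=X\times G\times X$ and $T_i:=X\times\{i\}\times X$, where $G$ is discrete. The \emph{type} of an arrow $wR_iw'$ is $(\val(w),i,\val(w'))\in T$. Every clopen $S\subseteq T$ is a finite union of sets $a_k\times\{i_k\}\times b_k$ with $a_k,b_k\in B$, and we put
\[
\Diamond_Sx:=\bigvee_k\bigl(a_k\land\Diamond_{i_k}(b_k\land x)\bigr),\qquad\langle S\rangle:=\Diamond_S\top.
\]
Thus $\Diamond_Sx$ says that an arrow with type in $S$ leads to a state satisfying $x$. In particular, $\Diamond_{T_i}=\Diamond_i$.

\begin{definition}[Symmetries]
A \emph{symmetry} is a map $\sigma\colon T\to T$ of the form
\[
\sigma(\xi,i,\eta)=\bigl(h(\xi),\ \pi(\xi,\eta)(i),\ h(\eta)\bigr),
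\]
where $h$ is a homeomorphism of $X$ and $\pi\colon X^2\to\Sym(G)$ is continuous. Over K45 and S5, we require $\pi$ to be constant. The symmetry is a \emph{twist} if $h$ is the identity, and a \emph{recoding} if every $\pi(\xi,\eta)$ is the identity.
\end{definition}

The symmetries form a group of homeomorphisms of $T$, and each is uniquely a recoding followed by a twist. A symmetry acts on models: $\sigma M$ has the states of $M$, each valuation $\xi$ is replaced by $h(\xi)$, and each arrow of type $\kappa$ is replaced by an arrow of type $\sigma(\kappa)$ with the same endpoints. This permutes the models based on $\F$.

\begin{lemma}\label{lem:symmetry}
For every symmetry $\sigma$ and $x\in\A$, there is a unique $\sigma x\in\A$ such that $\sigma M,w\models\sigma x$ iff $M,w\models x$, for all $M,w$. The map $x\mapsto\sigma x$ is an automorphism of $\A$, commutes with the Boolean connectives, and satisfies
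\begin{equation}\label{eq:symmetry}
\sigma a=h[a]\quad(a\in B),\qquad \sigma(\Diamond_ix)=\Diamond_{\sigma[T_i]}\,\sigma x.
\end{equation}
\end{lemma}
\begin{proof}
The Boolean clauses and~\eqref{eq:symmetry} define a translation of formulas, which has the required property by induction. Uniqueness holds because every model has the form $\sigma M$. The inverse map is induced by $\sigma^{-1}$. Products are preserved because $\sigma(M_{|x})=(\sigma M)_{|\sigma x}$.
\end{proof}

\section{Definable properties}\label{sec:definable}

We now recover the logic from the monoid. Table~\ref{tab:definitions} shows the first steps. Each row uses only the product and the rows above it.

\begin{table}[htbp]
\centering
\caption{First-order descriptions in the announcement monoid.}\label{tab:definitions}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
\textbf{Property}&\textbf{Description}&\textbf{Reference}\\
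\hline
$e\lor f=\top$&$\forall x\forall y\,(xe=ye\ \&\ xf=yf\Rightarrow x=y)$&Theorem~\ref{thm:boolean}\\
$e\leq f$&$\forall x\,(e\lor x=\top\Rightarrow f\lor x=\top)$&Theorem~\ref{thm:boolean}\\
$U_e$ is monotone&$\forall x\,(xe\leq e)$&Lemma~\ref{lem:monotone}\\
$e$ is propositional&$U_e$ and $U_{\lnot e}$ are monotone&Lemma~\ref{lem:monotone}\\
\hline
\end{tabular}
\end{table}

\subsection{Connectives, monotonicity, and mutual knowledge}\label{subsec:connectives}

\begin{theorem}[Validity as cancellation]\label{thm:boolean}
For $e,f\in\A$, the following are equivalent over each of K, K45, and S5:
\begin{enumerate}
\item $e\lor f=\top$.
\item For all $x,y\in\A$, if $xe=ye$ and $xf=yf$, then $x=y$.
\end{enumerate}
Consequently, the order $\leq$ and all Boolean connectives are definable.
\end{theorem}
\begin{proof}
\emph{$(1)\Rightarrow(2)$.} Under (1), every $x$ equals $xe\lor xf$.

\emph{$(2)\Rightarrow(1)$.} Suppose that (1) fails. By Lemma~\ref{lem:tree}, both $e$ and $f$ are false at the root $r$ of a tree model $N$. We may assume that $e$ and $f$ are over a set $P$ that separates $N$. Take $\tau$ from Lemma~\ref{lem:announce} and a letter $q\notin P$, and put
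\[
z:=\begin{cases}\lnot\lambda_r&\text{over K and K45},\\
\lnot\bigl(\lambda_r\land q\land\bigwedge_{i\in G}\Diamond_i(\lambda_r\land\lnot q)\bigr)&\text{over S5}.\end{cases}
\]
Let $x:=\tau$ and $y:=\tau z$. In the double of $N$, with $q$ true on exactly one copy, $\tau$ holds everywhere and $z$ fails at a copy of $r$. Hence $x\neq y$.

Fix a model $M$, and let $g\colon M_{|x}\to N$ be the $P$-morphism of Lemma~\ref{lem:announce}. Announcing $z$ in $M_{|x}$ deletes only states mapped to $r$. The restriction of $g$ to $M_{|y}$ is still a $P$-morphism. Indeed, over K and K45 no arrow of $N$ enters $r$. Over S5, each $i$-class of $M_{|x}$ that loses a state retains a state satisfying $\lambda_r\land\lnot q$.

Therefore, in $M$, the element $xe$ holds exactly at the states $w$ of $M_{|x}$ with $N,g(w)\models e$, and $ye$ holds exactly at the states $w$ of $M_{|y}$ with $N,g(w)\models e$. These sets coincide because $e$ is false at $r$. Thus $xe=ye$, and likewise $xf=yf$, so (2) fails.

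The second row of Table~\ref{tab:definitions} is true in every Boolean algebra, and the Boolean operations are definable from the order.
\end{proof}

Call $e\in\A$ \emph{monotone} if $U_e$ is monotone with respect to the submodel order. This means that $N,w\models e$ implies $M,w\models e$ whenever $N$ is a submodel of $M$.

\begin{lemma}\label{lem:monotone}
For $e\in\A$, the following are equivalent:
\begin{enumerate}
\item $e$ is monotone.
\item $xe\leq e$ for every $x\in\A$.
\item Truth of $e$ is preserved by homomorphisms.
\end{enumerate}
Moreover, $e\in B$ iff both $e$ and $\lnot e$ are monotone. Hence monotonicity and $B$ are definable.
\end{lemma}
\begin{proof}
The implications $(3)\Rightarrow(1)\Rightarrow(2)$ are immediate. For $(2)\Rightarrow(1)$, take for $x$ a fresh letter, and make it true exactly on the given submodel.

For $(1)\Rightarrow(3)$, let $g\colon N\to M$ be a homomorphism. Add to the frame of $N$ a new state with a loop for every agent. For each $i$, draw an $i$-arrow to the new state from every state that has no $i$-successor. The resulting frame $F$ is serial and belongs to $\F$. The map $s\mapsto(g(s),s)$ is an isomorphism from $N$ onto a submodel of $M\times F$. Thus $N,s\models e$ implies $M\times F,(g(s),s)\models e$, and hence $M,g(s)\models e$.

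Elements of $B$ are monotone. Conversely, let $e$ and $\lnot e$ be monotone. For any $M,w$, the one-state tree model with valuation $\val(w)$ maps homomorphically to $w$. By (3), the truth value of $e$ at $w$ depends only on $\val(w)$. Since $e$ is over a finite set of letters, $e\in B$.
\end{proof}

For $x,y\in\A$ and $c\in B$, put $[x,y]_c:=(x\land c)\lor(y\land\lnot c)$.

\begin{lemma}\label{lem:diamond}
For all $x,y\in\A$ and $i\in G$:
\begin{enumerate}
\item $x\land\Diamond_iy=\bot$ iff $[x,y]_c\,(c\land\Diamond_i\lnot c)=\bot$ for all $c\in B$.
\item $x\land\Diamond y=\bot$ iff $c\land[x,y]_c\,z=(x\land c)z$ for all $c\in B$ and $z\in\A$.
\end{enumerate}
In particular, $\Diamond$ is definable.
\end{lemma}
\begin{proof}
\emph{(1).} The product in question equals $x\land c\land\Diamond_i(y\land\lnot c)$, which gives the forward implication. If $x\land\Diamond_iy$ is satisfied in $M$, take a fresh letter $q$ and make it true on exactly one copy in the double of $M$. The product for $c=q$ is satisfied there.

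\emph{(2).} If $x\land\Diamond y=\bot$, then no arrow of $M_{|[x,y]_c}$ leads from a $c$-state to a $\lnot c$-state. Thus $M_{|x\land c}$ is a submodel closed under successors, and the equation follows. Otherwise, $x\land\Diamond_iy\neq\bot$ for some $i$. Take $c=q$ as in (1) and $z=\Diamond_i\lnot q$. The left side of the equation is then satisfiable, and the right side is $\bot$.

Finally, $\lnot\Diamond y$ is the greatest $x$ with $x\land\Diamond y=\bot$.
\end{proof}

Note that the defining formulas obtained in this subsection are the same for all $\F$ and $G$.

\subsection{Agents and automorphisms}

By Lemma~\ref{lem:diamond}(1), the operation $\Diamond_i$ is determined by the elements $c\land\Diamond_i\lnot c$. To locate these, we first recover sets of arrow types. Over K, call every clopen $S\subseteq T$ \emph{admissible}. Over K45 and S5, call a clopen $S$ admissible if $S\subseteq c\times G\times\lnot c$ for some $c\in B$.

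\begin{lemma}\label{lem:arrows}
For admissible $S,S'$, we have $\langle S\rangle\leq\langle S'\rangle$ iff $S\subseteq S'$. The set $\{\langle S\rangle:S\text{ admissible}\}$ is definable, by a formula that does not depend on $G$.
\end{lemma}
\begin{proof}
For $\kappa=(\xi,i,\eta)\in T$, let $N_\kappa$ be the tree model consisting of a root $r$ with valuation $\xi$ and one $i$-child with valuation $\eta$. For $e\in\A$, put $\tr(e):=\{\kappa:N_\kappa,r\models e\}$. This set is clopen, since $e$ is over finitely many letters. For monotone $e$ and clopen $S$,
\begin{equation}\label{eq:trace}
\langle S\rangle\leq e\iff S\subseteq\tr(e).
\end{equation}
The forward implication holds because an arrow of type $\kappa$ leaves the root of $N_\kappa$. For the converse, any arrow of type $\kappa$ in any model gives a homomorphism from $N_\kappa$ that sends $r$ to the source of the arrow, and Lemma~\ref{lem:monotone} applies.

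Every $\langle S\rangle$ is monotone. If $S$ is admissible, then $\tr\langle S\rangle=S$: the only further arrows leaving the root of $N_\kappa$ are the loops over S5, and their types are not in $S$. With~\eqref{eq:trace}, this proves the first assertion.

Let $S_0$ be admissible and let $e,f$ be monotone. Two applications of~\eqref{eq:trace} give
\[
\langle S_0\rangle\leq e\lor f\iff S_0\subseteq\tr(e)\cup\tr(f)\iff\langle S_0\setminus\tr(f)\rangle\leq e.
\]
So the least monotone $e$ with $\langle S_0\rangle\leq e\lor f$ is $\langle S_0\setminus\tr(f)\rangle$. As $f$ varies, we obtain exactly the elements $\langle S\rangle$ with $S\subseteq S_0$ clopen, since we may take $f=\langle S_0\setminus S\rangle$. It remains to let $\langle S_0\rangle$ be $\Diamond\top$ over K, and to let it range over the elements $c\land\Diamond\lnot c$ with $c\in B$ otherwise.
\end{proof}

We may therefore quantify over admissible sets in first-order definitions, and use inclusion, intersection, and emptiness. An admissible set $a\times G\times b$ is represented by $a\land\Diamond b$. For such a set, say that $S$ \emph{covers} $(a,b)$ if $S$ meets $a'\times G\times b'$ for all nonempty clopen $a'\subseteq a$ and $b'\subseteq b$. This is a definable condition. As the projection of $S$ to $X^2$ is closed, it says that this projection contains $a\times b$.

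\begin{proposition}[The agents up to a twist]\label{prop:agents}
There are a definable set $\Pi\subseteq\A^G$ and definable functions $(d,x)\mapsto\Diamond_i^dx$ on $\Pi\times\A$, one for each $i\in G$, with the following property. The families $(\Diamond_i^d)_{i\in G}$ with $d\in\Pi$ are exactly the families $(\Diamond_{\sigma[T_i]})_{i\in G}$ with $\sigma$ a twist.
\end{proposition}
\begin{proof}
A twist $\sigma$ fixes $B$ pointwise. By Lemma~\ref{lem:symmetry}, Lemma~\ref{lem:diamond}(1) thus remains true with $\Diamond_{\sigma[T_i]}$ in place of $\Diamond_i$. It therefore suffices to define $\Pi$, to associate a twist $\sigma$ with each $d\in\Pi$ so that all twists occur, and to define
\begin{equation}\label{eq:cut}
c\land\Diamond_{\sigma[T_i]}\lnot c=\bigl\langle\sigma[T_i]\cap(c\times G\times\lnot c)\bigr\rangle
\end{equation}
from $d$ and $c\in B$.

\emph{K.} Let $\Pi$ consist of the tuples $(\langle S_i\rangle)_{i\in G}$ such that the $S_i$ are pairwise disjoint and each covers $(\top,\top)$. Every fibre $\{\xi\}\times G\times\{\eta\}$ has $|G|$ elements, so it meets each $S_i$ in exactly one point $(\xi,\pi(\xi,\eta)(i),\eta)$. This defines a map $\pi\colon X^2\to\Sym(G)$, which is continuous because the $S_i$ are clopen. Hence $S_i=\sigma[T_i]$ for a twist $\sigma$. Every twist arises in this way, and~\eqref{eq:cut} is definable from $\langle S_i\rangle$ and $c$.

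\emph{K45 and S5.} Here transitivity detects whether consecutive arrows belong to the same agent. Let $a,b,c\in B$ be pairwise disjoint, and let $S\subseteq a\times G\times b$ and $S'\subseteq b\times G\times c$ be clopen. Say that $S$ is \emph{linked} to $S'$ if $(\xi,i,\eta)\in S$ and $(\eta,j,\zeta)\in S'$ always imply $i=j$. This is equivalent to the definable condition
\begin{equation}\label{eq:link}
(a\lor\langle S'\rangle)\,\langle S\rangle\leq\Diamond c.
\end{equation}
Indeed, the left side equals $\Diamond_S\langle S'\rangle$, because $a$ and $b$ are disjoint. If $S$ is linked to $S'$, transitivity gives~\eqref{eq:link}. If there are types as above with $i\neq j$, take the tree model consisting of a root, an $i$-child, and a $j$-child of the latter, with valuations $\xi,\eta,\zeta$. Its root satisfies the left side and has no successor satisfying $c$.

For nonempty admissible $S,S'$, write $S\approx S'$ if $S\cup S'\subseteq T_i$ for some $i$. We claim that this is equivalent to the following definable condition:
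\begin{quote}
For all pairwise disjoint nonempty $a,b,a',b'\in B$, there is a nonempty clopen $S''\subseteq b\times G\times a'$ such that $S\cap(a\times G\times b)$ is linked to $S''$ and $S''$ is linked to $S'\cap(a'\times G\times b')$.
\end{quote}
If $S\cup S'\subseteq T_i$, take $S''=b\times\{i\}\times a'$. Conversely, assume the condition, and let $S$ meet $T_i$ and $S'$ meet $T_j$. Since $S,S'$ are open and $X$ has no isolated points, there are pairwise disjoint nonempty $a,b,a',b'\in B$ with $a\times\{i\}\times b\subseteq S$ and $a'\times\{j\}\times b'\subseteq S'$. Any type in the corresponding $S''$ has agent $i$ by the first link and agent $j$ by the second. Hence $i=j$, and the claim follows.

Let $\Pi$ consist of the tuples $(\langle S_i\rangle)_{i\in G}$ such that the $S_i$ are nonempty and admissible, and $S_i\approx S_j$ iff $i=j$. The last condition says that $S_i\subseteq T_{\pi(i)}$ for a permutation $\pi$ of $G$. Let $\sigma$ be the twist with constant value $\pi$; all twists occur. The set in~\eqref{eq:cut} is the greatest clopen $S\subseteq c\times G\times\lnot c$ that is empty or satisfies $S\approx S_i$.
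\end{proof}

Write $C(X^2,\Sym(G))$ for the group of continuous maps $X^2\to\Sym(G)$ under pointwise multiplication.

\begin{theorem}[Automorphisms]\label{thm:automorphisms}
Every automorphism of the monoid $\A$ is induced by a unique symmetry. Hence
\[
\Aut(\A)\cong\begin{cases}C(X^2,\Sym(G))\rtimes\Homeo(X)&\text{over K},\\ \Sym(G)\times\Homeo(X)&\text{over K45 and S5}.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $\Phi$ be an automorphism. By Theorem~\ref{thm:boolean} and Lemma~\ref{lem:monotone}, it preserves the Boolean connectives and maps $B$ onto $B$. By Stone duality, it agrees on $B$ with a recoding. After composing with the inverse of this recoding, we may assume that $\Phi$ fixes $B$ pointwise.

Choose $d\in\Pi$ with $\Diamond_i^d=\Diamond_i$ for all $i$. By Proposition~\ref{prop:agents}, $\Phi(d)\in\Pi$, and there is a twist $\sigma$ such that
\[
\Phi(\Diamond_ix)=\Diamond_i^{\Phi(d)}\Phi(x)=\Diamond_{\sigma[T_i]}\Phi(x)\qquad(i\in G,\ x\in\A).
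\]
By~\eqref{eq:symmetry} and induction on formulas, $\Phi(x)=\sigma x$ for all $x$.

For uniqueness, let $\sigma$ act trivially on $\A$. It fixes $B$, so it is a twist. For admissible $S$ we have $\langle\sigma[S]\rangle=\sigma\langle S\rangle=\langle S\rangle$, and so $\sigma[S]=S$ by Lemma~\ref{lem:arrows}. Taking $S=T_i$ over K, and $S=p_0\times\{i\}\times\lnot p_0$ otherwise, shows that $\sigma$ is the identity. Finally, the twists form a normal subgroup with the recodings as a complement, and constant twists commute with recodings.
\end{proof}

\subsection{Arithmetic and maximal definability}

So far, we can describe formulas of any fixed length. To describe all formulas at once, we code finite sets. For $x\in\A$, let $\Max(x)$ be the set of maximal elements of $\{a\in B:ax=a\}$. By a \emph{partition} we mean a partition of $X$ into finitely many nonempty clopen sets.

\begin{lemma}[Finite relations]\label{lem:finite}
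\leavevmode
\begin{enumerate}
\item Every $\Max(x)$ is finite, and every partition has the form $\Max(x)$.
\item For each $k\geq1$, there is a first-order formula which, as its parameters range over a definable set, defines exactly the nonempty finite subsets of $B^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1).} For $a\in B$, the equation $ax=a$ says that $M\models a$ implies $M\models x$ for every model $M$. Let $x$ be over a finite set $P$, and let $\hat a$ be the set of valuations that agree on $P$ with some member of $a$. Any model of $\hat a$ can be turned into a model of $a$ by changing only letters outside $P$. Hence $ax=a$ implies $\hat ax=\hat a$. So all members of $\Max(x)$ are Boolean combinations of letters in $P$, and there are finitely many.

Given a partition $a_1,\ldots,a_n$, fix $i\in G$ and put $x:=\bigvee_l\Box_ia_l$. If $a\leq a_l$ for some $l$, then $ax=a$. Otherwise, take a model with universal relations and $n$ states, the $l$-th of which has a valuation in $a\setminus a_l$. There $a$ is true everywhere and $x$ is false. Thus $\Max(x)=\{a_1,\ldots,a_n\}$.

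\emph{(2).} The parameters are $c_1,\ldots,c_k\in B$ and $x,y\in\A$ such that $\Max(x)$ and $\Max(y)$ are partitions. This condition is definable: the members must be nonzero and pairwise disjoint, with $\top$ as their only upper bound. Let $B_x$ be the finite set of those $a\in B$ such that every member of $\Max(x)$ is below $a$ or below $\lnot a$. The parameters define the finite set
\[
\bigl\{(a_1,\ldots,a_k)\in B_x^k:\text{for some }b\in\Max(y),\ a_j\land b=c_j\land b\text{ for all }j\leq k\bigr\},
\]
and we retain those parameters for which it is nonempty.

Conversely, let tuples $(a_1^l,\ldots,a_k^l)$, $1\leq l\leq n$, be given, all over a finite set $P$. Choose $x$ so that $\Max(x)$ is the partition of $X$ by the values of the letters in $P$. Choose $y$ so that $\Max(y)=\{b_1,\ldots,b_n\}$ is a partition described by letters outside $P$. Put $c_j:=\bigvee_l(a_j^l\land b_l)$. For $a\in B_x$, we have $a\land b_l=c_j\land b_l$ iff $a=a_j^l$. Hence these parameters define the given set.
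\end{proof}

First-order formulas about $\A$ can thus quantify over finite relations on $B$ of any fixed arity, with the empty relation treated as a separate case. Since $B$ is infinite, this interprets $(\mathbb N,+,\times)$ without parameters. A number is represented by any finite subset of $B$ of that size. Equality, addition, and multiplication are expressed by the existence of a bijection with a set, a disjoint union, and a Cartesian product, respectively. We can also quantify over finite sequences in $B$. Such a sequence is represented by a finite linearly ordered subset of $B$ together with a function from it to $B$, and its $k$-th term is the value at the element with exactly $k$ predecessors.

It remains to connect the G\"odel number of a formula with the element of $\A$ that the formula denotes. Call a sequence $\bar a=(a_0,\ldots,a_{n-1})$ in $B$ \emph{independent} if, for every set $J$ of indices, some nonzero $b\in B$ lies below $a_j$ for all $j\in J$ and below $\lnot a_j$ for all other $j<n$. In our coding, this is a definable condition. For independent $\bar a$, a tuple $d\in\Pi$, and a formula $\varphi$ in the letters $p_0,\ldots,p_{n-1}$, let $\varphi[\bar a,d]\in\A$ be the value of $\varphi$ when $p_j$ is read as $a_j$ and $\Box_i$ as $\Box_i^d:=\lnot\Diamond_i^d\lnot$.

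The recursion defining $\varphi[\bar a,d]$ passes through elements outside $B$, so our sequences cannot record it directly. We instead name each subformula by a propositional element, in the manner of \citet{Tseitin1968}, and use an announcement to make the names correct.

\begin{lemma}[Evaluation]\label{lem:evaluation}
\leavevmode
\begin{enumerate}
\item For each $n$, the maps $\varphi\mapsto\varphi[\bar a,d]$ on formulas in $p_0,\ldots,p_{n-1}$ are exactly the maps $\varphi\mapsto\sigma\varphi$ with $\sigma$ a symmetry.
\item The relation $x=\varphi[\bar a,d]$ between $x$, $d$, a code of $\bar a$, and the G\"odel number of $\varphi$ is definable.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1).} All nonempty clopen subsets of $X$ are homeomorphic. So for independent $\bar a$ there is a homeomorphism $h$ of $X$ with $h[p_j]=a_j$ for all $j<n$. Let $\sigma$ be the corresponding recoding followed by the twist associated with $d$. Then
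\begin{equation}\label{eq:transport}
\sigma p_j=a_j\quad(j<n),\qquad\sigma(\Box_iz)=\Box_i^d\,\sigma z\quad(i\in G,\ z\in\A),
\end{equation}
and hence $\sigma\varphi=\varphi[\bar a,d]$. Conversely, every symmetry is a recoding followed by a twist, so it satisfies~\eqref{eq:transport} for some independent $\bar a$ and some $d\in\Pi$.

\emph{(2).} Let $\psi_0,\ldots,\psi_m=\varphi$ list the subformulas of $\varphi$ in a computable way. Say that a sequence $c_0,\ldots,c_m$ in $B$ is \emph{correct after} $y\in\A$ if, for every $k\leq m$,
\[
yc_k=\begin{cases}
ya_j&\text{if }\psi_k=p_j,\\
y(\lnot c_l)&\text{if }\psi_k=\lnot\psi_l,\\
y(c_l\land c_{l'})&\text{if }\psi_k=\psi_l\land\psi_{l'},\\
y(\Box_i^dc_l)&\text{if }\psi_k=\Box_i\psi_l.
\end{cases}
\]
The case distinction is arithmetical and all operations involved are definable, so this is a definable condition. We claim that
\[
x=\varphi[\bar a,d]\iff yx=yc_m\text{ for all }y\text{ and all sequences correct after }y.
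\]
By~\eqref{eq:transport}, this claim is the image under an automorphism of its special case $a_j=p_j$, $\Box_i^d=\Box_i$. It suffices to treat that case.

If the sequence is correct after $y$, then~\eqref{eq:after} and induction on subformulas give $M_{|y}\models c_k\leftrightarrow\psi_k$ for all $k$ and $M$. Hence $y\varphi=yc_m$, which proves the forward implication.

Suppose that $x\neq\varphi$. By Lemma~\ref{lem:tree}, they differ at the root of a tree model $N$. We may assume that $N$ is separated by a set $P$ containing $p_0,\ldots,p_{n-1}$ and the letters of a representative of $x$. Let $y$ be the element $\tau$ of Lemma~\ref{lem:announce}, and put $c_k:=\bigvee\{\lambda_s:N,s\models\psi_k\}$. Then $N\models c_k\leftrightarrow\psi_k$ for all $k$. By Lemma~\ref{lem:announce}(3), the sequence is correct after $y$, while $yx\neq yc_m$.
\end{proof}

\begin{theorem}[Maximal definability]\label{thm:definability}
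For a relation $Q\subseteq\A^k$, the following are equivalent over each of K, K45, and S5:
\begin{enumerate}
\item $Q$ is first-order definable from composition alone, without parameters.
\item $Q$ is arithmetical and invariant under all symmetries.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{$(1)\Rightarrow(2)$.} Products are computable and equality is decidable, so definable relations are arithmetical. They are invariant by Lemma~\ref{lem:symmetry}.

\emph{$(2)\Rightarrow(1)$.} Consider the following condition on $(x_1,\ldots,x_k)$:
\begin{quote}
There are a number $n$, an independent sequence $\bar a$ of length $n$, a tuple $d\in\Pi$, and formulas $\varphi_1,\ldots,\varphi_k$ in $p_0,\ldots,p_{n-1}$ such that $(\varphi_1,\ldots,\varphi_k)$ represents a member of $Q$ and $x_j=\varphi_j[\bar a,d]$ for all $j$.
\end{quote}
It is definable by Lemma~\ref{lem:evaluation}(2), since $Q$ is arithmetical. Every member of $Q$ satisfies it, with $a_j=p_j$ and $\Diamond_i^d=\Diamond_i$. By Lemma~\ref{lem:evaluation}(1), every tuple satisfying it is the image of a member of $Q$ under a symmetry, and so belongs to $Q$.
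\end{proof}

We apply the theorem to notions from \citet{Yamada2026}. Recall that $U_\varphi$ and $U_\psi$ \emph{strongly commute} if both composites equal $U_{\varphi\land\psi}$. A formula $\varphi$ is \emph{commonly unknowable} if $\varphi\land C_G\varphi$ is unsatisfiable, where $C_G$ is common belief. It is a \emph{true lie} if it becomes true after its BPAL announcement wherever it was false~\citep{AvDW2018}.

\begin{corollary}[Examples]\label{cor:examples}
\leavevmode
\begin{enumerate}
\item Over K, the following are definable: monotonicity; strong commutativity; stabilization of every model after finitely many repetitions; common unknowability; being a true lie; and the relation ``$x$ and $y$ have the same least modal depth.''
\item The property of being equivalent to a formula that mentions at most one agent is definable over K45 and S5. It is not definable over K when $|G|\geq2$.
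\end{enumerate}
\end{corollary}
\begin{proof}
\emph{(1).} The first two are definable by Section~\ref{subsec:connectives}. Finite stabilization is equivalent to $x^n=x^{n+1}$ for some $n$. Common unknowability is equivalent to the condition that every finite model becomes empty after finitely many repetitions \citep[Theorems~25 and~28]{Yamada2026}. In these forms, all the remaining relations are arithmetical. They are invariant because symmetries permute the models without changing their states, commute with both kinds of update, and do not increase modal depth.

\emph{(2).} The property is arithmetical, and it is preserved by recodings and by constant twists. Over K, take distinct $i,j\in G$ and the twist that exchanges them on arrows leaving $\lnot p_0$-states. It sends $\Diamond_i\top$ to $(p_0\land\Diamond_i\top)\lor(\lnot p_0\land\Diamond_j\top)$, whose truth depends on both $R_i$ and $R_j$.
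\end{proof}

Part (2) has an epistemic reading. Without introspection, composition cannot tell whether an agent in one factual situation is the same as an agent in another. With the introspection of K45, it can.

\begin{corollary}[The first-order theory]\label{cor:theory}
\leavevmode
\begin{enumerate}
\item Two tuples in $\A$ satisfy the same first-order formulas iff a symmetry maps one to the other.
\item The first-order theory of $\A$ is many-one equivalent to that of $(\mathbb N,+,\times)$.
\item For $\F,\F'\in\{\mathrm K,\mathrm{K45},\mathrm{S5}\}$ and nonempty finite $G,G'$, the monoids $\A(\F,G)$ and $\A(\F',G')$ are elementarily equivalent iff $\F=\F'$ and $|G|=|G'|$.
\end{enumerate}
\end{corollary}
\begin{proof}
\emph{(1).} Symmetries are automorphisms, and Lemma~\ref{lem:evaluation} shows that every orbit is definable.

\emph{(2).} The monoid has a computable presentation and interprets arithmetic without parameters.

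\emph{(3).} The definitions of $\leq$ and $\Diamond$ do not depend on $\F$ or $G$. The sentence $\forall x\,(x\leq\Diamond x)$ holds only over S5, and $\Diamond\top\leq\Diamond\Diamond\top$ fails only over K. For fixed $\F$, the definition in Lemma~\ref{lem:arrows} does not depend on $G$. Now $|G|\geq n$ iff, for some $c\in B\setminus\{\bot,\top\}$, there are $n$ pairwise disjoint admissible sets each of which covers $(c,\lnot c)$. This is a first-order sentence for each $n$. The converse holds by renaming the agents.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined what the composition of public announcements can express over K, K45, and S5, given infinitely many proposition letters. Its universal laws are those of finite monoids of deflationary maps. Its first-order formulas define every arithmetical relation that is invariant under the relabellings of Theorem~\ref{thm:automorphisms}.

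Several cases lie outside these results. The proofs use fresh letters throughout, so they do not cover a finite vocabulary; multi-agent S5 with one letter is a natural test case. They also do not cover languages with common knowledge, for which Lemma~\ref{lem:tree} fails. Finally, one may restrict the announcements themselves and ask how much of the logic can be recovered from the submonoid of monotone operators.

\end{document}
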